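# Stability without simplicity in learning theory

Claude

*Autonomous unpublished manuscript*

**Learning theory offers two general reasons why performance on a training set should predict performance on new data. One is simplicity: the learned hypothesis comes from a space of small capacity, or carries little information about the data. The other is stability: deleting one example barely changes the hypothesis. For empirical risk minimization, capacity control and leave-one-out stability are equivalent[1]. Here we construct noise-free binary classification problems that can be learned stably, but that no algorithm can learn simply. For any fixed $0<\kappa<1$ and all large $n$, a polynomial-time algorithm with uniform stability $3/(\kappa n)$ reaches expected error at most $1/n$ from $n$ examples of polynomial length. Yet, on average over a random choice of the distribution, every algorithm with vanishing error retains a fraction at least $1-\kappa-o(1)$ of all the bits in its training set. Uniform convergence fails on every hypothesis space that contains its output, even a space chosen with knowledge of the distribution and of any summary of the data of about that length. The dependence on $\kappa$ is optimal up to a constant factor. If one-way functions secure against polynomial-size circuits exist, the lower bounds hold for polynomial-time algorithms on a class of VC dimension one.**

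A system that learns from examples is expected to do well on cases it has never met. The oldest account of how this is possible is Occam's razor, and learning theory has made it precise in several ways. An algorithm generalizes if it selects from a hypothesis space of small capacity[2], or if its output has a short description[3]. It also generalizes if its output can be rebuilt from a few examples[4], or reveals little about the training set[5–7]. These arguments can be combined: part of the data selects a hypothesis space, and uniform convergence on that space does the rest.

A second account looks only at how the algorithm responds when an example is removed[8,9]. Poggio, Rifkin, Mukherjee and Niyogi[1,10] showed that a weak form of this stability recovers the classical theory of empirical risk minimization (ERM). They set the preference for simple theories beside a preference for theories that change gradually, and argued that the second reaches algorithms that the first does not.

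An algorithm that resists the classical analysis might still be replaceable by an equally accurate one that does not. The deeper question therefore concerns problems. If a problem can be learned stably, can it be learned simply from the same data? Earlier separations restrict the algorithm, the accuracy or the meaning of 'simple' (see Box 2). We allow any algorithm, and a hypothesis space that depends both on the unknown distribution and on an arbitrary summary of the training set (see Box 1).

---

**Box 1**

**Formal definitions**

**Errors.** An example is $z=(x,y)$ with $y\in\{-1,1\}$. A hypothesis is a function $f$ with values in $[-1,1]$. Its loss is $V(f,z)=(1-yf(x))/2$, which is the classification error when $f$ is binary. We write $I[f]$ for the expected loss and $I_S[f]$ for the average loss on a sample $S$.

**Problems and learners.** A problem is a family of distributions $\mu_\theta$, together with a probability law for $\theta$. A learner receives $S\sim\mu_\theta^n$ and returns $f_S$. It may be randomized and may know the law of $\theta$, but it does not see $\theta$. Except in Theorem D, its running time is unrestricted. Expectations include $\theta$ unless $\theta$ is said to be fixed.

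**Uniform stability.** A deterministic learning map has uniform stability $\beta_n$ if
$$|V(f_S,z)-V(f_{S^i},z)|\le\beta_n$$
for all $S$ of size $n$, all $i$ and all $z$. Here $S^i$ is $S$ without its $i$th example. This gives $|\mathbb E(I[f_S]-I_S[f_S])|\le2\beta_n$ for every distribution[9]. When $\beta_n\to0$, it implies all the leave-one-out conditions of ref. 1.

**Summaries.** A summary $W$ is any random variable computed from $\theta$, $S$, $f_S$ and additional randomness. A hypothesis space $\mathcal H=\mathcal H_{\theta,W}$ is any nonempty set of hypotheses determined by $\theta$ and $W$. We write $\mathrm{MI}(S;W\mid\theta)$ for mutual information given $\theta$. Logarithms are to base 2, and all maps are assumed measurable.

**Capacity.** For a fresh sample $Z\sim\mu_\theta^m$, put
$$\mathrm{cap}_m(\mathcal H)=\mathbb E_Z\sup_{f\in\mathcal H}\big(I_Z[f]-I[f]\big).$$
This is nonnegative, and it is zero for a single hypothesis. Averaging over subsamples shows that $\mathrm{cap}_n\ge\mathrm{cap}_m$ for $n\le m$. It is at most the expected two-sided uniform deviation. By symmetrization it is also at most the Rademacher complexity of $\mathcal H$. A lower bound on capacity therefore applies to both.

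---

For integers $3\le t<m$ with $m\ge16$, Box 3 defines a problem $\mathcal P(t,m)$. Its labels are balanced and noise-free, and each example is a string of $\ell=O(m^9)$ bits. Every training example holds a long key. Any $t+1$ typical keys, used together, reveal the label of a new input. Spare keys give redundancy, and redundancy gives stability.

**Theorem A.** Let $r_1,r_2,\ldots$ be positive integers with $|r_n-r_{n-1}|\le1$. There is a deterministic, symmetric learning map with uniform stability $3/r_n$, whose predictions are computable in polynomial time given $r_n$. On $\mathcal P(t,m)$, for every fixed $\theta$, it satisfies
$$\mathbb E\,I[f_S]\le 1/m\qquad\text{whenever }t+r_n\le n\le m.$$

Our main result is that no learner can use the same redundancy to shorten its hypothesis much below $t$ whole examples, or to confine it to a small space.

**Theorem B.** There is an absolute constant $C$ with the following property. On $\mathcal P(t,m)$, take any sample size $t<n\le m$, any learner, any summary $W$ and any hypothesis space $\mathcal H_{\theta,W}$. Put $\varepsilon=\mathbb E\,I[f_S]$ and $\delta=\mathbb P(f_S\notin\mathcal H)$.

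(1) If $W$ takes at most $2^{(t-2)\ell}$ values, then
$$2\,\mathbb E\,\mathrm{cap}_m(\mathcal H)\ \ge\ 1-2\varepsilon-\delta-C/m.$$

(2) For every $W$,
$$2\,\mathbb E\,\mathrm{cap}_m(\mathcal H)+\frac{\mathrm{MI}(S;W\mid\theta)}{(t-2)\ell}\ \ge\ 1-2\varepsilon-\delta-C/m.$$

The quantity $1-2\varepsilon$ is the learner's advantage over guessing. Theorem B says that all of this advantage must be paid for, in capacity or in information. A capacity of $1/2$ makes a generalization bound useless, because guessing already has error $1/2$.

To read the two theorems together, take $m=n$, $r_n=\lceil\kappa n\rceil$ and $t=n-r_n$. The map of Theorem A then has stability $K/n$ with $K=3/\kappa$, which is the strongest stability condition discussed in ref. 1. Theorem B has three consequences.

First, uniform convergence fails for every learner with a constant advantage. This remains true if the hypothesis space is chosen after seeing the distribution and any $(1-\kappa-O(1/n))n\ell$ bits computed from the training set.

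Second, compression fails. Suppose that $f_S$ can be rebuilt from $t-3$ of the examples and $\ell$ further bits, even by a decoder that knows $\theta$. Part (1), with $\mathcal H=\{f_S\}$, gives $\varepsilon\ge1/2-O(1/n)$.

Third, every accurate learner memorizes. Part (2), with $W=f_S$ and $\mathcal H=\{f_S\}$, gives
$$\mathrm{MI}(S;f_S\mid\theta)\ \ge\ \big(1-2\varepsilon-\kappa-O(1/n)\big)\,n\ell .$$
The whole training set has only $n\ell$ bits. The information is held by $f_S$ as a function, however that function is represented. The same lower bound applies to the expected divergence term of a PAC-Bayes bound, for any prior depending on $\theta$. Choosing instead $r_n=\lceil\sqrt n\,\rceil$ gives stability $3/\sqrt n$ and forces every learner with vanishing error to retain a fraction $1-o(1)$ of the bits.

The trade-off is optimal up to a constant factor. On any problem, running a uniformly stable map on the first $n-s$ examples raises its error by at most $\beta_n+\cdots+\beta_{n-s+1}$. If $\beta_n=K/n$ with $K\ge1$, a fraction $\gamma/(2K)$ of the examples can therefore be thrown away at a cost of at most $\gamma\le1$. Theorem B shows that shortening the data by a fraction $3/K+O(1/n)$, by any method, can destroy all predictive power. On $\mathcal P(t,m)$ the threshold is exact to within three examples. Theorem A with $r_n=1$ shows that a summary of $(t+1)\ell$ bits determines a single accurate hypothesis.

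---

**Box 2**

**Earlier separations**

**Uniform convergence.** Shalev-Shwartz, Shamir, Srebro and Sridharan[11] characterized learnability by stability, and found learnable convex problems without uniform convergence. Nagarajan and Kolter[12] showed that, for particular algorithms, uniform convergence fails even on the set of typical outputs. Alon, Hanneke, Holzman and Moran[13] gave a learnable class of partial concepts for which the range of every learner has infinite VC dimension. That range is fixed before the distribution is known. Like learnable total classes[14], their class still has compression schemes of roughly logarithmic size.

**Information.** Feldman[15] and Brown, Bun, Feldman, Smith and Talwar[16] showed that accuracy can require memorization. The closest earlier result to ours is that of ref. 16, where nearly optimal learners must retain a constant fraction of the training bits. Its mechanism is a subpopulation seen only once. A prediction then hangs on a single example, which is a failure of uniform stability.

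In stochastic convex optimization, stable learners do coexist with information lower bounds. Attias and colleagues[17] showed that excess risk $\alpha$ can require conditional mutual information of order $1/\alpha^2$. This concerns learners that output a parameter vector, and it is linear in $n$ only near the optimal accuracy.

Theorem B covers every learner with a constant advantage, on a problem that admits stability of order $1/n$. It also excludes combinations of compression and capacity control.

**Sources of the method.** The construction joins Shamir's secret sharing[18] to the idea behind hash proof systems[19] and their use against key leakage[20]. In that idea, all keys agree on valid queries, whereas an invalid query hashes the particular key. Lemma 2 below is a second-moment argument in the style of the leftover hash lemma[21]. Defeating uniform convergence by a second sample coupled to the training set is the strategy of ref. 12.

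---

The proof uses decoys. A decoy is a negative example adjusted so that, when read with the keys of one particular training set, it looks positive. No learner can tell a decoy from a positive example, so every accurate learner misclassifies most of its own decoys. However, an observer who lacks enough information about the keys cannot tell a decoy from an ordinary negative example, even with knowledge of $\theta$. The observer's hypothesis space must therefore contain hypotheses that fail on ordinary fresh samples. Boxes 3–5 give the details.

---

**Box 3**

**The problems and the stable map**

**The problem $\mathcal P(t,m)$.** Put
$$N=m^3,\qquad D=m^6,\qquad q=2^{m^3},\qquad M=q^D .$$
Let $\mathbb F$ be the field with $q$ elements. Fix $N$ of its elements and call them slots.

The parameter $\theta$ is drawn independently for each slot $j$. It consists of a uniformly random list of $N$ distinct hidden points $\xi_{j,1},\ldots,\xi_{j,N}\in\mathbb F$ and independent uniform values $v_{j,1},\ldots,v_{j,N}\in\mathbb F$.

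A key for slot $j$ is a polynomial $a$ of degree less than $D+N$ with $a(\xi_{j,k})=v_{j,k}$ for all $k$. There are $M$ keys for each slot. At a point that is not hidden, a uniformly random key takes a uniformly random value.

To draw an example from $\mu_\theta$, choose a slot $i$, a key for that slot and a label $y$, each uniformly. Then form a query, which is a triple $(\xi_j,\lambda_j,w_j)$ for every slot $j\ne i$. The $\lambda_j$ are independent and uniform in $\mathbb F\setminus\{0\}$. The other entries depend on the label:

- If $y=-1$, each $\xi_j$ is uniform among the points not hidden for slot $j$, and each $w_j$ is uniform in $\mathbb F$, all independently.
- If $y=+1$, choose a uniform index $k\le N$ and a uniform polynomial $P$ of degree less than $t$. Set $\xi_j=\xi_{j,k}$ and $w_j=P(j)-\lambda_jv_{j,k}$.

The input $x$ lists $t$, $m$, the slot, the key and the query. The label is $+1$ exactly when the first query point is hidden, so there is no noise. An example can be written with $\ell=(D+4N)\log q$ bits. As $\ell=(1+4/m^3)\log M$,
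$$(t-2)\ell\le(t-3/2)\log M. \tag{1}$$

A key $a$ for slot $j\neq i$ gives the **reading** $\lambda_ja(\xi_j)+w_j$ of $x$. If $x$ is positive, this reading is $P(j)$ for every such key.

**The map.** Given $S$ and a well-formed input $x$, call a training example usable if it is well formed, has the same $t,m$ as $x$, and has a different slot from $x$. Let $n'$ be the number of usable examples. Let $T$ be the number of them that lie in their $t$ most occupied slots.

The score of a polynomial $P$ of degree less than $t$ is the number of usable examples whose reading equals $P$ at their slot, minus the number whose reading does not. Put
$$u=\max_P\mathrm{score}(P)-T,\qquad f_S(x)=2\,\phi(u/r_n)-1,$$
where $\phi$ truncates its argument to $[0,1]$. If $x$ is malformed or $S$ is empty, put $f_S(x)=-1$. The map is symmetric and does not use the training labels.

**Proof of Theorem A.** *Stability.* Deleting an example changes each score by at most 1 and $T$ by at most 1. It therefore changes $u$ by at most 2. For every real $u'$,
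$$|\phi(u'/r_n)-\phi(u'/r_{n-1})|\le1/r_n .$$
Hence the loss changes by at most $3/r_n$.

*Accuracy.* For a positive input, $u=n'-T$. For a negative input, condition on that input and on the training slots. The readings are then independent and uniform. Since $T\ge\min(t,n')$, the event $u>0$ requires $n'>t$ and a polynomial that matches more than $(n'+t)/2$ readings. A union bound gives
$$\mathbb P(u>0)\le q^t\,2^{n'}q^{-(n'+t)/2}=2^{n'}q^{-(n'-t)/2}. \tag{2}$$

Let $t+r_n\le n\le m$. The slots of $S$ and $x$ are all distinct except with probability $m(m+1)/(2N)$. When they are distinct, $n'=n$ and $T=t$, so positive inputs have $u\ge r_n$. The expected error is at most
$$m(m+1)/(2N)+2^mq^{-1/2}\le1/m .$$

*Running time.* For slot $j$, let $\gamma_j$ be the count of its most frequent reading minus the count of its other readings, or zero if this difference is negative. The slot contributes at most $\gamma_j$ to the score of $P$ if $P(j)$ is that reading, and at most $-\gamma_j$ otherwise.

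For $\tau=1,\ldots,n$, let $\Lambda_\tau$ list the majority readings of the slots with $\gamma_j\ge\tau$, one for each slot. Write $\mathrm{score}_\tau$ for the score on this list. Then
$$\mathrm{score}(P)\le\sum_\tau\mathrm{score}_\tau(P),\qquad T\ge\sum_\tau\min(t,|\Lambda_\tau|).$$
If $\mathrm{score}(P)>T$, it follows that $\mathrm{score}_\tau(P)>t$ for some $\tau$. So $P$ has fewer than $(|\Lambda_\tau|-t)/2$ errors on that list, and the Welch–Berlekamp decoder[22] finds it in polynomial time. Decoding all $n$ lists thus computes $\max(u,0)$. This use of nested lists is Forney's[23]. The field itself can be constructed in deterministic polynomial time[24]. ∎

**Large samples.** For later use, suppose that $r_n=\lceil n/2\rceil$ and $n\ge8t$, with no upper limit on $n$. The probability that some $t+1$ slots hold more than $n/2$ examples is at most
$$N^{t+1}\,2^n\big((t+1)/N\big)^{n/2}\le2^nm^{-n/2}\le2^{-n}.$$
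Outside this event, $n'-T\ge r_n$. Positive inputs are then classified correctly, and the bound (2) is at most $2^nq^{-3n/16}\le2^{-n}$. So, for every fixed $\theta$,
$$\mathbb E\,I[f_S]\le2^{1-n}. \tag{3}$$

---

**Box 4**

**Decoys**

Let $t<n\le m$ and $d=n-t$. Write $\mathbf s$ for the vector of training slots and $\mathbf a$ for the vector of training keys. When these slots are distinct, let $\mathcal C\subset\mathbb F^n$ consist of the vectors of values that polynomials of degree less than $t$ take on them. It is a subspace of codimension $d$.

Given a fresh example $z=(x,y)$, define $z^*=(x^*,y)$ as follows. Suppose that $y=-1$ and that the $n+1$ slots of $S$ and $x$ are distinct. Redraw the entries $w_j$ at the training slots so that the vector of readings by $\mathbf a$ is uniform in $\mathcal C$. We call the result a decoy. Its true label is still $-1$. In all other cases put $z^*=z$.

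**Lemma 1 (decoys look positive to the learner).** Averaged over $\theta$, the laws of $(S,x^*)$ given $y=+1$ and given $y=-1$ are within total variation distance $O(1/m)$. Consequently, for every learner,
$$\mathbb E\,V(f_S,z^*)\ge 1/2-O(1/m).$$

**Proof.** Draw an index $k$ for each of the $n+1$ examples, including the negative ones, which do not use it. With probability $1-O(m^2/N)$, the slots are distinct and so are the indices. Fix such slots and indices, and fix the training labels.

Each slot now holds at most one key, so the experiment can be generated in another order. First draw, for every slot $j$, an independent uniform polynomial $a_j$ of degree less than $D+N$. Then draw the hidden points, and set $v_{j,k}=a_j(\xi_{j,k})$. Use $a_j$ as the key if slot $j$ is occupied.

In this description, replace the hidden points and the query points of negative examples by independent uniform elements of $\mathbb F$. This changes the law by $O(N^3/q)$. For either value of $y$, the pairs $(\xi_j,\lambda_j)$ of the test query are now uniform, and independent of $S$ and of all the $a_j$.

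It remains to compare the entries $w_j$. At the training slots, a positive example and a decoy both have
$$w_j=P(j)-\lambda_ja_j(\xi_j)$$
for one fresh uniform polynomial $P$ of degree less than $t$. The test example has no triple for its own slot.

At an unoccupied slot, $S$ depends on $a_j$ only through its values at $n$ or fewer points. Except with total probability $nN/q$, each test point $\xi_j$ differs from these. The values $a_j(\xi_j)$ at the unoccupied slots are then independent and uniform, given $S$, the test key, $P$ and all the pairs $(\xi_j,\lambda_j)$. Since $\lambda_j\ne0$, these $w_j$ are independent and uniform for a positive example, as they are for a decoy.

This proves the first claim. The second follows from
$$\mathbb E\,V(f_S,z^*)=\tfrac12-\tfrac14\Big(\mathbb E[f_S(x^*)\mid y=1]-\mathbb E[f_S(x^*)\mid y=-1]\Big).\qquad∎$$

Say that the keys are **exposed** if their actual value satisfies
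$$\mathbb P(\mathbf a\mid\theta,W,\mathbf s)>M^{-(d+1)} .$$
Let $Z$ be $m$ fresh examples, independent of $(S,f_S,W)$ given $\theta$. Form $Z^*$ by applying $z\mapsto z^*$ independently to each of them.

**Lemma 2 (decoys look ordinary given the summary).** Let $G$ be an event determined by $(\theta,S,f_S,W)$ on which the keys are not exposed. Conditionally on $(\theta,W,\mathbf s)$, every function $\Phi$ with $|\Phi|\le1$ satisfies
$$\big|\mathbb E[\mathbf 1_G\,\Phi(Z^*)]-\mathbb P(G)\,\mathbb E\,\Phi(Z)\big|\le1/m .$$

**Proof.** We may assume that the training slots are distinct, since otherwise $Z^*=Z$. Condition also on the slots, keys and labels of $Z$. This fixes which queries are altered. Let $e\le m$ be their number.

Let $\nu(\mathbf a)$ be the conditional probability that $G$ holds and the training keys equal $\mathbf a$. Then $\nu$ has total mass $\mathbb P(G)$, and $\nu(\mathbf a)\le M^{-(d+1)}$ for all $\mathbf a$.

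Write $\rho(\mathbf a)$ for the vector of readings of an ordinary negative query. It is uniform in $\mathbb F^n$ and independent of the pairs $(\xi_j,\lambda_j)$. The density of a decoy query with respect to an ordinary negative query is therefore
$$g_{\mathbf a}=q^d\,\mathbf 1[\rho(\mathbf a)\in\mathcal C].$$
On $G$, the altered queries have joint density $g=\sum_{\mathbf a}\nu(\mathbf a)\prod g_{\mathbf a}$, with one factor for each altered query. Its mean is $\mathbb P(G)$. By the Cauchy–Schwarz inequality, it suffices to show that its variance is at most $m^{-2}$. We have
$$\mathrm{Var}\,g=\sum_{\mathbf a,\mathbf a'}\nu(\mathbf a)\nu(\mathbf a')\big(\chi(\mathbf a,\mathbf a')^e-1\big), \tag{4}$$
where
$$\chi(\mathbf a,\mathbf a')=\mathbb E\,g_{\mathbf a}g_{\mathbf a'}=q^d\,\mathbb P\big(\rho(\mathbf a)-\rho(\mathbf a')\in\mathcal C\big).$$

The vector $\rho(\mathbf a)-\rho(\mathbf a')$ has entries $\lambda_j(a_j-a'_j)(\xi_j)$. Given the points $\xi_j$, let $\sigma$ be the size of its support. The vector is uniform among the $(q-1)^\sigma$ vectors with that support. Exactly $q^{(\sigma-d)_+}$ elements of $\mathcal C$ vanish outside the support, where $b_+=\max(b,0)$. Hence
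$$\chi(\mathbf a,\mathbf a')\le(1+2m/q)\,\mathbb E\,q^{(d-\sigma)_+}\le2q^d. \tag{5}$$

*Distant pairs.* Suppose that $\mathbf a$ and $\mathbf a'$ differ in at least $d+1$ keys, and choose $d+1$ of them. Each difference $a_j-a_j'$ is a nonzero polynomial of degree less than $D+N$ that vanishes at the $N$ hidden points. It has fewer than $D$ other roots. So it vanishes at $\xi_j$ with probability at most $2D/q$, independently for different $j$.

If $b$ of the chosen differences vanish, then $\sigma\ge d+1-b$, and so $q^{(d-\sigma)_+}\le1+q^{b-1}$. Also $\mathbb E\,q^b\le(1+2D)^m$. By (5) and the choice of $q$,
$$\chi(\mathbf a,\mathbf a')\le(1+2m/q)\big(1+(1+2D)^m/q\big)\le1+q^{-1/2}.$$

*Close pairs.* For each $\mathbf a$, at most $2^nM^d$ vectors $\mathbf a'$ differ from it in $d$ or fewer keys. Their total weight under $\nu$ is at most $2^n/M$.

Substituting both cases in (4), and using (5) for the close pairs,
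$$\mathrm{Var}\,g\le(1+q^{-1/2})^m-1+(2q^d)^m\,2^n/M\le 2mq^{-1/2}+4^mq^{m^2-m^6}\le m^{-2}.\qquad∎$$

---

**Box 5**

**Proof of Theorem B**

Let $G$ be the event that $f_S\in\mathcal H$ and the keys are not exposed. Put
$$\Delta=I_{Z^*}[f_S]-I[f_S].$$
Lemma 1 gives $\mathbb E\Delta\ge1/2-\varepsilon-O(1/m)$.

Only negative examples are altered in passing from $Z$ to $Z^*$. The conditional mean of $\Delta$ given $(\theta,S,f_S,W)$ is therefore at most $1/2$. Thus
$$\mathbb E[\mathbf 1_{G^c}\Delta]\le\big(\delta+\mathbb P(\text{exposed})\big)/2 .$$

On $G$ we have $\Delta\le\Phi(Z^*)$, where $\Phi(Z)=\sup_{f\in\mathcal H}(I_Z[f]-I[f])$. This function is fixed once $\theta$ and $W$ are given. As capacity is nonnegative, Lemma 2 yields
$$\mathbb E[\mathbf 1_G\Delta]\le\mathbb E\,\mathrm{cap}_m(\mathcal H)+1/m .$$
Combining the three estimates,
$$2\,\mathbb E\,\mathrm{cap}_m(\mathcal H)+\mathbb P(\text{exposed})\ \ge\ 1-2\varepsilon-\delta-O(1/m). \tag{6}$$

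It remains to bound the probability of exposure. Given $\theta$ and $\mathbf s$, the vector $\mathbf a$ is uniform on $M^n$ values.

For part (1), each value of $W$ exposes fewer than $M^{d+1}$ key vectors. By inequality (1),
$$\mathbb P(\text{exposed})\le2^{(t-2)\ell}M^{d+1-n}\le M^{-1/2}.$$

For part (2), put $\iota=\log\big(M^n\,\mathbb P(\mathbf a\mid\theta,W,\mathbf s)\big)$. Exposure means that $\iota>(t-1)\log M$. By the chain rule,
$$\mathbb E\,\iota=\mathrm{MI}(\mathbf a;W\mid\theta,\mathbf s)\le\mathrm{MI}(S;W\mid\theta).$$
The negative part of $\iota$ has mean at most 1, because $p\log(1/p)\le1$ on $[0,1]$. Markov's inequality for the positive part, with inequality (1), gives
$$\mathbb P(\text{exposed})\le\frac{\mathrm{MI}(S;W\mid\theta)+1}{(t-2)\ell}.$$
Both parts now follow from (6). ∎

---

Two refinements of Occam's razor might seem to escape Theorem B. One bounds deviations only in the direction that matters for overfitting, with expected error above empirical error. The other, conditional mutual information[7], counts only what a hypothesis reveals about which examples were used. The same proof covers the first once there is label noise, and it covers the second directly.

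**Corollary.** In the setting of Theorem B, the following hold.

(a) Flip every label independently with probability $\eta<1/2$, and keep $\varepsilon$ for the error against the clean labels. If $W$ takes at most $2^{(t-2)\ell}$ values, then under the noisy distribution, with $|Z|=m$,
$$\mathbb E\sup_{f\in\mathcal H}\big(I[f]-I_Z[f]\big)\ge\tfrac\eta2(1-2\varepsilon-\delta)-O(1/m).$$

(b) Pair each training example with an independent fresh example, and shuffle each pair. Given $\theta$, $f_S$ and the pairs, one can identify the training example in all but $n-t+1$ pairs, with probability at least $1-2\varepsilon-O(1/m)$.

*Proof.* For (a), regard the noise in the training set as part of the learner's randomness. Turn into decoys only those negative examples of $Z$ whose labels were flipped. Lemma 2 holds with the same proof, after conditioning on the flips. By Lemma 1, the mean of $I[f_S]-I_{Z^*}[f_S]$ is at least $\eta(1/2-\varepsilon)-O(1/m)$. Its conditional mean is at most $\eta/2$, the expected fraction of flipped negative examples. The argument of Box 5 now applies.

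For (b), apply (6) with $W=f_S$ and $\mathcal H=\{f_S\}$. The keys are exposed with probability at least $1-2\varepsilon-O(1/m)$. Given $\theta$ and $f_S$, list all exposed values of $(\mathbf s,\mathbf a)$. There are at most $N^nM^{d+1}$ of them. Select one example from each pair so that the slots and keys selected appear in this list, which is possible whenever the true keys are exposed.

A fixed selection with $d+2$ or more fresh examples matches a fixed entry with probability at most $M^{-(d+2)}$. The probability that any such selection is listed is therefore at most $(2N)^n/M\le1/m$. ∎

When $n-t=o(n)$ and $\varepsilon\to0$, part (b) and Fano's inequality show that the conditional mutual information is $(1-o(1))n$ bits. Its largest possible value is $n$.

So far the problem has been chosen with the sample size in view. The separation also appears, as a difference in rates, on one problem that is fixed while $n$ grows.

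**Theorem C.** There is a noise-free binary problem, whose inputs are infinite bit sequences, with the following properties.

(1) A deterministic symmetric map with uniform stability $6/n$ has expected error $O(1/n)$, uniformly in $\theta$.

(2) Let $n$ be larger than an absolute constant, and take any learner. Let $W$ consist of at most $\sqrt n$ training examples, chosen in any way, and $n^5$ further bits. If $\mathcal H_{\theta,W}$ contains $f_S$ with probability at least $1/2$, then
$$\mathbb E\,I[f_S]+\mathbb E\,\mathrm{cap}_n(\mathcal H)\ge\frac1{10\sqrt n}.$$

On this problem stability certifies an expected error of order $1/n$. Compare any valid bound that charges the capacity of $\mathcal H$, together with at least $s/n$ for $s$ retained examples. It cannot certify better than order $n^{-1/2}$ for any algorithm. If $s\le\sqrt n$ then part (2) applies, and otherwise the charge $s/n$ is already that large. Restricting $\mathcal H$ to hypotheses of small expected error does not help, because such spaces are among those covered.

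Finally, the need for memory does not depend on the targets forming a rich class, provided that the learner must be efficient. Garg and colleagues[25] showed that efficiency can force large models. Blanc, Koch, Strassle and Tan[26] showed that it can force large samples in VC dimension one. As in the latter work, we obtain dimension one by tagging each input with a string that determines the target.

**Theorem D.** Assume that there are one-way functions secure against polynomial-size circuits. One can attach to $\theta$ a random tag of polynomial length, and append it to every input of $\mathcal P(t,m)$, so that all target functions for all $t,m$ lie in one class of VC dimension one. Theorem A continues to hold. Theorem B, with $\ell$ the untagged length, holds for all sufficiently large $m$ for each learner whose training and prediction take polynomial time. The summary and the hypothesis space remain unrestricted.

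---

**Box 6**

**Proofs of Theorems C and D**

**Proof of Theorem C.** For $j\ge2$, let level $j$ be the problem $\mathcal P(t_j,m_j)$ with $t_j=2^j$ and $m_j=4^j$. The parameters of different levels are independent. To draw an example, draw one independent example at every level, and an independent active level $J$ with
$$\mathbb P(J=j)=p_j=2^{1-j}.$$
The input consists of $J$ and the inputs of all levels. The label is that of level $J$.

For part (1), let $J$ be the active level of the test input. Apply the map of Box 3, with $r_n=\lceil n/2\rceil$, to the level-$J$ inputs of all $n$ training examples. This is possible because that map does not use labels. Its stability is at most $6/n$. By (3), its expected error is at most
$$2^{1-n}+\mathbb P(t_J>n/8)\le2^{1-n}+32/n .$$

For part (2), choose $j$ with $2\sqrt n\le t_j<4\sqrt n$. For large $n$ we have $t_j<n\le m_j$ and $p_j>1/(2\sqrt n)$. Given a hypothesis $f$, define a level-$j$ hypothesis $\bar f$ by setting $J=j$ and averaging $f$ over the inputs of the other levels. Let $\bar{\mathcal H}=\{\bar f:f\in\mathcal H\}$. The loss is affine in $f$ and nonnegative, so $I[f]\ge p_jI[\bar f]$.

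To compare capacities, draw a level-$j$ sample $Z'$ of size $n$. Generate a full sample $Z$ whose $i$th example uses $z_i'$ at level $j$ if its active level is $j$, and an independent draw otherwise. Then
$$\mathbb E\big[I_Z[f]-I[f]\ \big|\ Z'\big]=p_j\big(I_{Z'}[\bar f]-I[\bar f]\big).$$
Jensen's inequality gives
$$\mathrm{cap}_n(\mathcal H)\ge p_j\,\mathrm{cap}_n(\bar{\mathcal H})\ge p_j\,\mathrm{cap}_{m_j}(\bar{\mathcal H}).$$

Now condition on the parameters and training examples of the other levels, and on the active levels of the training examples. These are independent of level $j$, so $\bar f_S$ is the output of a learner for $\mathcal P(t_j,m_j)$.

Under this conditioning, $W$ is determined by the positions of the retained examples, their level-$j$ parts and $n^5$ bits. The example length at this level satisfies $\ell_j\ge n^9$. So for large $n$ the summary needs at most $(\sqrt n+1)\ell_j\le(t_j-2)\ell_j$ bits. Apply Theorem B(1) and average over the conditioning:
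$$\mathbb E\,I[\bar f_S]+\mathbb E\,\mathrm{cap}_{m_j}(\bar{\mathcal H})\ge1/4-O(1/n).$$
Multiplying by $p_j$ proves the claim. ∎

**Proof of Theorem D.** Under the assumption there is a polynomial-time commitment scheme with a public random string and the following properties[21,27].

- *Binding.* For all but a fraction $2^{-m}$ of the public strings, no commitment arises from two different messages.
- *Hiding.* Commitments to any two messages of the same polynomial length cannot be distinguished by polynomial-size circuits, except with advantage negligible in $m$.

Let the tag $\pi$ consist of $t$, $m$, a public string conditioned to be binding, and a commitment to $\theta$. The conditioning changes probabilities by at most $2^{-m}$. Define $c_\pi(x)=+1$ exactly when $x$ is well formed, carries the tag $\pi$, and has a hidden point as its first query point. Binding makes $c_\pi$ well defined. Different tags give disjoint positive sets, so the class of all $c_\pi$ has VC dimension one. ERM over this class, with unlimited time, identifies the target from one positive example.

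The stable map ignores the tag. Lemma 2 and Box 5 are unchanged when $\theta$ is replaced by $(\theta,\pi)$. Only the conclusion of Lemma 1 needs a new argument.

Given $\theta$ and $\pi$, the pair $(S,z^*)$ can be sampled in polynomial time, up to negligible error. By hiding, replacing the commitment with a commitment to zeros changes $\mathbb E\,V(f_S,z^*)$ negligibly. The new tag is independent of $\theta$ and can be treated as part of the learner's randomness, so Lemma 1 applies. For large $m$ the negligible term is absorbed in $O(1/m)$. ∎

---

These results have limits. The problems are constructed for the purpose, and we make no claim about natural data. The lower bounds average over $\theta$, as they must, since for a fixed $\theta$ the target could be built into the learner. Once $n$ is much larger than $t$, keeping $t+1$ examples is a useful compression, and an escape of this kind exists for every learnable problem. We also do not exclude validation on held-out data, bounds that inspect only the losses on a sample[7], or comparison with a surrogate hypothesis chosen from the distribution[28]. None of these requires the learned hypothesis itself to be simple.

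Within these limits, the two principles compared in ref. 1 are different in a strong sense. Stability of order $K/n$ permits a learner to discard a fraction of order $1/K$ of its data, and in general it permits no further simplification. A theory may have to be almost as long as the observations on which it rests, although no single observation noticeably changes any of its predictions.

This matters for the study of memory in learning systems. Memorization is often measured by how much the deletion of an example changes the prediction at that example[15]. By that measure the map of Theorem A, with $r_n=\lceil\sqrt n\,\rceil$, memorizes almost nothing. Its output nevertheless holds nearly every bit of its training set, and so does the output of every other learner with vanishing error on the same problem. Small leave-one-out influence is therefore no guarantee that data have been forgotten.

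Poggio and colleagues suggested, with language in mind, that a learning algorithm might be easy to describe while the class of its possible outputs is not[1]. Theorems A and B exhibit problems in which this cannot be avoided, when a class is measured by its capacity. The learning rule fits in a few lines, and every accurate rule ranges over a space too large for uniform convergence. Whether any naturally occurring task has this character remains open.
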